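# Minimum k-Cardinality Cut in Planar Graphs Requires Monotone Circuits of Size $2^{n^{1/4-o(1)}}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bruglieri, Maffioli and Trubian showed that in a planar graph one can decide in polynomial time whether there is a cut with exactly $k$ edges, and approximate the minimum weight of such a cut. Their algorithms rely on Pfaffians. We prove that neither result can be obtained with monotone operations alone. For every large $n$ we give an $n$-vertex planar graph and an integer $k$ with the following property. A circuit whose gates are arbitrary nondecreasing functions of two real arguments needs $2^{\Omega(n^{1/4}/\log^2 n)}$ gates to decide whether a given edge set contains a $k$-cardinality cut, or to approximate the minimum weight within any finite factor. The bound is unconditional, and it covers all dynamic programs that form a fixed circuit of minima, maxima and sums. It also holds for max cut in the subgraphs of a planar graph, and for perfect matching in the subgraphs of a cubic planar graph.

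**Keywords:** cardinality constraint; planar cut; monotone circuit; dynamic programming; perfect matching

## 1. INTRODUCTION

Prescribing the number of elements of a solution can make an easy optimization problem difficult. The minimum cut problem, for instance, becomes strongly NP-hard. Bruglieri, Maffioli and Trubian [4] showed that planar graphs behave much better. There the existence of a cut with $k$ edges can be decided in polynomial time, the weighted problem has a pseudopolynomial algorithm, and a dual greedy procedure comes within a factor $k$ of the optimum.

All three results rest on the evaluation of Pfaffians, and the last two procedures are reported in [4] to be practical only on very small instances. On graphs of small treewidth there is a simpler method: add a counter to the usual dynamic programming recursion. This article shows that no recursion of this kind is efficient on planar graphs, even if only a rough approximation is wanted.

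We first fix the terminology. Graphs have $n$ vertices and $m$ edges, logarithms are natural, and $\oplus$ is addition modulo 2.

**Definition 1.** A *$k$-cardinality cut* of $G=(V,E)$ is a set of exactly $k$ edges that consists of all edges between some vertex set and its complement. For nonnegative edge weights $w$, the least weight of such a cut is denoted by $\mathrm{opt}(w)$.

**Definition 2.** The *existence function* of $(G,k)$ takes the incidence vector of a set $F\subseteq E$. It returns 1 if $F$ contains a $k$-cardinality cut of $G$, and 0 otherwise.

The dual greedy procedure of [4] evaluates this function at each iteration.

**Definition 3** ([19]). A *monotone real circuit* is an acyclic network in which every gate applies a function $\mathbb R^2\to\mathbb R$, nondecreasing in both arguments, to inputs or earlier gates. Its *size* is the number of gates.

The circuit may depend arbitrarily on $G$ and $k$. Constants and nondecreasing unary operations, such as positive scaling and rounding, can be absorbed into the gates. The model contains monotone Boolean circuits and the pure dynamic programs of [14].

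Section 1.1 states the results and relates them to earlier work. Section 2 constructs a planar formula that is unsatisfiable but locally consistent, and Section 3 turns it into a cut problem. Section 4 proves a covering property of these instances, from which Section 5 derives the lower bound. The last section presents the consequences.

### 1.1. Monotone Complexity of the Minimum k-Cardinality Cut Problem

The closest earlier results concern perfect matchings, to which planar cuts are reduced in [4]. Razborov [20] proved that bipartite perfect matching needs monotone Boolean circuits of size $n^{\Omega(\log n)}$. Cavalar, Göös, Riazanov, Sofronova and Sokolov [5] raised this to $2^{n^{1/3-o(1)}}$.

These bounds use nonplanar graphs, and there are two obstacles to transferring them. Perfect matching has no planar crossing gadget [13]. Moreover, planar *bipartite* perfect matching has monotone circuits of polynomial size, because the reduction of Miller and Naor [17] turns it into a shortest path computation in the dual.

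For planar graphs, Valiant [21] proved a $2^{\Omega(\sqrt n)}$ bound for monotone arithmetic circuits that compute the perfect matching polynomial. That argument needs the exact set of monomials and does not apply to decision or approximation. To our knowledge, no superpolynomial lower bound was known for the problems of Table 1 in our model, or even for monotone Boolean circuits solving their decision versions.

**TABLE 1.** Worst-case lower bounds proved here for monotone real circuits.

| Fixed graph | Input | Task | Size |
|---|---|---|---|
| Planar | edge set | existence function | $2^{\Omega(n^{1/4}/\log^2 n)}$ |
| Planar | weights | $\mathrm{opt}(w)$ within any finite factor | $2^{\Omega(n^{1/4}/\log^2 n)}$ |
| Planar | subgraph | max cut, exactly | $2^{\Omega(n^{1/4}/\log^2 n)}$ |
| Cubic planar | subgraph | existence of a perfect matching | $2^{\Omega(n^{1/4}/\log^2 n)}$ |

The proof follows Razborov's approximation method [20]. Replacing each part of a locally consistent formula by many copies comes from the lifting theorem of Garg, Göös, Kamath and Sokolov [11]. The use of spread families in lifting is due to [16] and was developed in [7].

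The new step concerns the crossings between the wires that join the copies. We turn every crossing into a vertex and place it on a random shore. A certificate of infeasibility uses only a few wires, and it records the shores of their vertices up to complementation. The two wires at a crossing are then dependent, and Proposition 4 controls this dependence.

## 2. SOME CONSIDERATIONS ON PLANAR NOT-ALL-EQUAL FORMULAS

Planar not-all-equal satisfiability reduces to planar max cut [18], which makes it a convenient starting point.

**Definition 4.** A *clause* is a triple of literals, with repetitions allowed. It is satisfied if its literals are not all equal. The *incidence graph* of a formula has the variables and clauses as *nodes*, and one *link* for each occurrence of a variable in a clause. A *state* of a variable is a value in $\{0,1\}$. A *state* of a clause gives a value to each of its three occurrences so that the resulting literals are not all equal.

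Thus a node has at most six states, and a state gives a value to every link at that node.

**Proposition 1.** *For every $\ell\ge1$ there is an unsatisfiable formula $\Phi$ whose incidence graph is connected and planar, with $O(\ell^2)$ nodes and degrees at most 8. Certain assignments of states to sets of nodes can be declared* admissible *so that:*

*(a) the empty assignment is admissible, and so is every restriction of an admissible assignment;*

*(b) if an admissible assignment includes both ends of a link, they give the link the same value;*

*(c) if $I\subseteq I'$ and $|I'|\le3\ell$, every admissible assignment on $I$ extends to one on $I'$.*

Conditions (a)–(c) are the usual witness of large resolution width [3]. The formula is a planar pigeonhole principle in the spirit of [1, 6], written with the parities of the corner sums of a matrix.

**Proof.** Let $L=12\ell$. Take variables $u_{ij}$ at the grid points $0\le i\le2L+2$, $0\le j\le2L$. For the cell with corners
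$$s=u_{i-1,j-1},\qquad s'=u_{ij},\qquad t=u_{i-1,j},\qquad t'=u_{i,j-1},$$
add a variable $c$ and the clauses
$$(s,\bar t,c),\qquad(s',t,\bar c),\qquad(s,\bar t',c),\qquad(s',t',\bar c).$$
If $s=s'$, these clauses hold exactly when $t=c=t'$. If $s\ne s'$, they hold with $c=s'$.

Require consecutive variables to be equal on the sides $i=0$ and $j=0$, and different on the other two sides. Each requirement is a clause of the form $(u,\bar v,\bar v)$ or $(u,v,v)$. To obtain a plane drawing, put $c$ at the centre of its cell, the four clauses in the four triangles around it, and the boundary clauses outside the grid. The size and degree bounds are immediate.

Suppose $\Phi$ is satisfied. Give a grid edge length 1 if its ends differ and length 0 otherwise. In every cell the routes $s,t,s'$ and $s,t',s'$ have equal length. Hence all monotone grid paths from $(0,0)$ to $(2L+2,2L)$ have equal length. But the two boundary paths have lengths $2L+2$ and $2L$. So $\Phi$ is unsatisfiable.

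Now let $M$ be a partial matching between the *row indices* $1,\dots,L+1$ and the *column indices* $1,\dots,L$. Form a $(2L+2)\times2L$ zero-one matrix with ones at $(2g-1,2h-1)$ and $(2g,2h)$ for every $(g,h)\in M$. Let $u_{ij}$ be the parity of the number of ones in the first $i$ rows and first $j$ columns. In each cell set $c=t$ if $s=s'$, and $c=s'$ otherwise.

Each row and column has at most one 1. The count therefore grows by 0 or 1 along each grid edge, so $s=s'$ implies $t=t'$. All cell clauses and all equality clauses hold. The inequality clause at row $i$ holds when the row index $\lceil i/2\rceil$ is matched, and likewise for columns.

A pair $(g,h)$ makes an odd contribution to $u_{ij}$ only if $i=2g-1$ or $j=2h-1$. So $u_{ij}$ depends only on the pairs at row index $\lceil i/2\rceil$ and column index $\lceil j/2\rceil$. Call these, when positive, the *indices* of $u_{ij}$. The centre and the clauses of a cell have the indices of its corners, and a boundary clause has those of its variables. Every node has at most four indices.

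Declare an assignment on $I$ admissible if it is induced by a matching that covers all indices of $I$. Then (a) and (b) hold. For (c), discard the pairs that cover no index of $I$, and then match the uncovered indices of $I'$ one at a time. There are at most $L$ indices of $I'$, and every pair covers one of them. So fewer than $L$ pairs are present before each addition, and a free partner exists. The pairs at the indices of $I$ never change. ■

## 3. A FAMILY OF PLANAR INSTANCES

### 3.1. Description of the Graph

Let $\ell$ be large and let $K\ge1$ be the absolute constant of Theorem 2 below. Put
$$r=\lceil192K\log(27\ell)\rceil,\qquad q=r^2,\qquad D=\lceil36\,\ell\log\ell\rceil,\qquad R=rD.\tag{1}$$
Thicken a plane drawing of the incidence graph of $\Phi$, so that each node becomes a disc and each link a strip. Discs and strips are called *regions*. The graph $G_\ell$ is built in four steps.

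1. In the disc of a node place $R$ *copies* of the node. A copy of a variable is a vertex, and a copy of a clause is a triangle. For every link at the node, each copy has a *port*: the vertex itself, or the corner assigned to that link. It also has its own *hub*, a new vertex on the border between the disc and the strip of the link. A curve called a *spoke* joins the port to the hub.

2. From every hub draw $q$ curves, called *tracks*, into the strip. The $Rq$ tracks from one end form the rows of a square grid, and the $Rq$ tracks from the other end form its columns. Each track stops at its last crossing.

3. Turn every crossing into a vertex, called a *junction*. The edges on spokes and tracks are the *wire edges*.

4. Orient each wire edge $uv$ arbitrarily. Add a vertex $p$, its *tip*, adjacent to $u$ and $v$, so that $uvp$ bounds a face. Write $e_0(uv)=uv$ and $e_1(uv)=up$.

In step 1 we use straight segments in general position and then expand the clause copies into small empty triangles. In this way spokes of the same copy do not cross, two spokes cross at most once, and no spoke meets another copy. Every junction lies on exactly two spokes or exactly two tracks.

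The clause triangles and the triangles of step 4 are called *basic*. They are faces, and they partition the edge set. We set $k=2m/3$ and describe a cut by a colouring $x:V\to\{0,1\}$.

**Proposition 2.** *The graph $G_\ell$ is simple, connected and planar, and has $O(\ell^4\log^8\ell)$ vertices. Every cut has at most $k$ edges, with equality exactly when no basic triangle is monochromatic. If a $k$-cardinality cut avoids $e_i(uv)$, then $x(u)\oplus x(v)=i$.*

**Proof.** Simplicity, connectivity and planarity follow from the construction. There are $O(\ell^2)$ regions, each with $O(R^2q^2)=O(\ell^2\log^8\ell)$ vertices. A cut contains no edge of a monochromatic triangle and two edges of any other triangle. If it avoids $uv$, then $x(u)=x(v)$. If it avoids $up$ and the triangle $uvp$ is not monochromatic, then $x(u)\ne x(v)$. ■

### 3.2. Weights with Optimum Zero

Choose a *random colouring* $x$ as follows. Every copy receives a uniform state and every junction a uniform colour, all independently. A hub takes the value that the state of its copy gives to its link. A variable copy takes its own value, and a corner of a clause copy takes the value of its literal. The tip of $uv$ takes the colour $1-x(v)$.

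No basic triangle is monochromatic, so $x$ defines a $k$-cardinality cut. Let $w_x$ be 0 on this cut and 1 elsewhere. Then
$$\mathrm{opt}(w_x)=0,\qquad w_x\big(e_{x(u)\oplus x(v)}(uv)\big)=1\quad\text{for every wire edge }uv.\tag{2}$$

### 3.3. Weights with Positive Optimum

**Definition 5.** A *selection* at a node consists of one copy and one track at each hub of that copy. Its *wiring* consists of the spokes of the copy and the selected tracks. A *certificate* $\tau$ on a node set $I$ consists of a selection at each node of $I$ and a *label* $\lambda(v)\in\{0,1\}$ for each junction $v$ on their wirings. We write $|\tau|=|I|$. The certificate is *full* if $I$ contains all nodes.

If both ends of a link lie in $I$, their selected tracks share a junction, which has a single label. Ports of negated occurrences in clause copies have the fixed label 1. All other ports and all hubs have the fixed label 0. The restriction of a full certificate $y$ to $I$ is written $y|_I$.

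Let $\mu$ be the distribution on full certificates obtained by choosing all selections uniformly and independently, and then all labels uniformly and independently. We identify $\tau$ with the event that a full certificate extends it. Conditionally on $\tau$, the remaining selections are still independent and uniform, and so are the remaining labels once these selections are given.

For a full certificate $y$, let $w_y$ be 1 on the edges $e_{\lambda(u)\oplus\lambda(v)}(uv)$, where $uv$ runs over the edges of its wirings, and 0 elsewhere.

**Proposition 3.** *Every full certificate $y$ has $\mathrm{opt}(w_y)\ge1$.*

**Proof.** Suppose a colouring $x$ defines a $k$-cardinality cut of weight zero. By Proposition 2, $x\oplus\lambda$ is constant along each selected spoke and track. Give each variable the colour of its selected copy.

For each link, two spokes and two intersecting tracks connect the selected variable copy to the port of the selected clause copy. The colour of this port is therefore the value of its literal. No selected clause triangle is monochromatic, so $\Phi$ is satisfied, a contradiction. ■

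**Definition 6.** A colouring $x$ from Section 3.2 *fits* a certificate $\tau$ if the states of the selected copies form an admissible assignment, and $x\oplus\lambda$ is constant along every selected spoke and track.

By Proposition 1(a), a colouring that fits $\tau$ fits all its restrictions. Put $\Gamma=\ell^{4\ell}$.

**Lemma 1.** *For large $\ell$, the certificates with $|\tau|\le\ell$ fall into at most $\Gamma$ classes such that no colouring fits two members of one class. Each of these certificates satisfies $\Pr[x\text{ fits }\tau]\ge\mu(\tau)$.*

**Proof.** Classify the certificates by their node sets and selections. There are $O(\ell^2Rq^8)=o(\ell^4)$ choices of a node with a selection, hence at most $\Gamma$ classes. Given the selections, a fitting colouring determines the labels.

Let $\tau$ label $f$ junctions. By Proposition 1(a) and (c), its node set has an admissible assignment. The selected copies receive this assignment with probability at least $6^{-|\tau|}$. Fitting then prescribes one colour for each labelled junction. At a junction shared by two selected tracks the two prescriptions agree, by Proposition 1(b). Thus
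$$\Pr[x\text{ fits }\tau]\ge6^{-|\tau|}2^{-f}\ge R^{-|\tau|}2^{-f}\ge\mu(\tau).\qquad■$$

## 4. A COVERING PROPERTY OF THE CERTIFICATES

In this section we show that a colouring which fits a small certificate almost always fits some member of any well spread family of small extensions. We need two known results.

**Theorem 1** (Finner [8]). *Let $B_1,\dots,B_s$ be events, each determined by a specified subset of a finite family of independent random variables. Let $\alpha_1,\dots,\alpha_s>0$, and suppose that for every variable the $\alpha_i$ of the events using it sum to at most 1. Then*
$$\Pr[B_1\cap\dots\cap B_s]\le\prod_i\Pr[B_i]^{\alpha_i}.$$

**Theorem 2** (Frankston, Kahn, Narayanan and Park [10], sharpening [2]). *There is an absolute constant $K\ge1$ with the following property. Let $A$ be a random subset of a finite set, with $|A|\le h$ always and $h\ge2$. Let $p(a)\in(0,1]$ be rational numbers such that*
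$$\Pr[S\subseteq A]\le\prod_{a\in S}\frac{p(a)}{K\log h}\quad\text{for every set }S.$$
*Keep each element $a$ independently with probability $p(a)$. With probability at least $1/2$, the kept set contains a possible value of $A$.*

The usual statement has all $p(a)$ equal. To deduce this version, write $p(a)=n_ap$ with integers $n_a$, and split $a$ into $n_a$ clones. Replace each element of $A$ by a uniformly chosen clone and apply the equal case. When clones are kept with probability $p$, some clone of $a$ is kept with probability at most $p(a)$.

**Definition 7.** A nonempty set $Y$ of full certificates extending $\tau$ is *$\tau$-spread* if every certificate $\tau'$ extending $\tau$ satisfies
$$\mu(\tau'\mid Y)\le2^{|\tau'|-|\tau|}\mu(\tau'\mid\tau).$$

The next lemma is a standard density argument; see [12].

**Lemma 2.** *If $\mu(Z)\ge2^{-\ell}$, there is a certificate $\tau$ with $|\tau|\le\ell$ such that the members of $Z$ extending $\tau$ form a $\tau$-spread set.*

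**Proof.** Choose $\tau$ to maximize $2^{-|\tau|}\mu(Z\mid\tau)$. Comparison with the empty certificate gives $|\tau|\le\ell$ and $\mu(Z\mid\tau)>0$. For an extension $\tau'$, maximality gives $\mu(Z\mid\tau')\le2^{|\tau'|-|\tau|}\mu(Z\mid\tau)$. Bayes' rule turns this into the required inequality. ■

**Proposition 4.** *Let $\tau$ be a certificate on $I$ with $|I|\le\ell$, and let $Y$ be $\tau$-spread. For each $y\in Y$ let $I_y\supseteq I$ be a set of at most $3\ell$ nodes. Then*
$$\Pr\big[x\text{ fits none of the }y|_{I_y},\ y\in Y\ \big|\ x\text{ fits }\tau\big]\le e^{-D/4}.$$

**Proof.** Condition also on the admissible assignment $z$ received by the copies selected in $\tau$. This fixes their states and the colours of the junctions labelled by $\tau$. We call all other states and junction colours *free*. They remain independent and uniform.

For each $y\in Y$ fix an admissible extension $z^y$ of $z$ to $I_y$. Say that $y$ is *realized* if, for all nodes of $I_y\setminus I$:

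- the selected copy has the state given by $z^y$;
- each free junction $v$ on the wiring has colour $\lambda(v)\oplus\zeta$, where $\zeta$ is the hub colour that $z^y$ prescribes for its spoke or track.

A junction on these wirings that is not free lies on a track selected by $\tau$. Its colour is already correct, by Proposition 1(b) and because $y$ extends $\tau$. Hence $x$ fits $y|_{I_y}$ whenever $y$ is realized.

We split the requirements of $y$ into *pieces*, at most one in each region.

- Each node of $I_y\setminus I$ gives a *disc piece*. It specifies a copy, its state, and the colours of the junctions on its spokes. Its *support* is the copy.
- Each link with an end in $I_y\setminus I$ gives a *strip piece*. Its *support* consists of the one or two tracks selected in the strip by nodes of $I_y\setminus I$. The piece specifies this support and the colours of the free junctions on it.

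Let $A(y)$ be the set of pieces of $y$. Degrees are at most 8, so $|A(y)|\le27\ell$. Let $\pi(a)$ be the probability that the requirements of piece $a$ hold. Distinct pieces with the same support are mutually exclusive. Put $p(a)=\alpha(a)\pi(a)/2$, where
$$\alpha(a)=\begin{cases}1/(4D)&\text{for a disc piece},\\ 1/4&\text{for a piece with one track},\\ 1/(4rq)&\text{for a piece with two tracks}.\end{cases}$$

*Step 1: independent pieces.* Suppose each piece $a$ is declared *available* independently with probability $p(a)$. We claim that with probability at least $1/2$, some $y\in Y$ has all its pieces available.

Draw $y$ from $\mu$ conditioned on $Y$, and let $S$ be a set of pieces. We may assume that they lie in distinct regions, since otherwise $S\subseteq A(y)$ is impossible. Their supports belong to a set $J$ of at most $2|S|$ nodes outside $I$.

If $S\subseteq A(y)$, then $y$ selects all these supports. A disc piece determines the labels on its spokes. A strip piece determines the labels on its free junctions up to a common complementation. These are conditions on $y|_{I\cup J}$. Under $\mu(\cdot\mid\tau)$ their probability is at most a product with one factor per piece, namely
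$$\frac{6\pi(a)}{R},\qquad\frac{2\pi(a)}{q},\qquad\frac{2\pi(a)}{q^2}$$
for the three kinds of pieces. Conditioning on $Y$ multiplies this probability by at most $2^{|J|}\le4^{|S|}$. By (1), four times the above factors equal
$$\frac{192}{r}\,p(a),\qquad\frac{64}{r^2}\,p(a),\qquad\frac{64}{r}\,p(a).$$
Each is at most $p(a)/(K\log(27\ell))$, so Theorem 2 proves the claim.

*Step 2: short lists.* For each node outside $I$ choose independently a uniform *list* of $r$ of its $R$ copies. Let $\mathcal E$ be the event that some $y\in Y$ is realized and selects listed copies at all nodes of $I_y\setminus I$. We claim that
$$\Pr[\mathcal E]\ge1/2,\tag{3}$$
where the probability is over both the lists and the colouring.

Now call a strip piece available if it holds, and a disc piece available if it holds and its copy is listed. Then $\mathcal E$ says that some $y$ has all its pieces available. We replace this rule by the independent rule of Step 1, one region at a time, treating all strips first. It suffices to show that no replacement increases the probability of success.

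Fix the availability of all pieces outside the current region. If the region is a strip, fix the lists too. Each $y$ has at most one piece in the region. So either success is already certain, or it means that some member of a fixed set $T$ of pieces in the region is available. Here $T$ consists of the pieces of those $y$ whose other pieces are all available. Since $e^{-s}\le1-s/2$ on $[0,1]$, it is enough to prove that under the original rule
$$\Pr[\text{no piece of }T\text{ is available}]\le\exp\Big(-\sum_{a\in T}\alpha(a)\pi(a)\Big).\tag{4}$$

Suppose the region is a strip. No disc has been replaced yet, so all tracks occurring in $T$ belong to listed copies. There are $rq$ such tracks at each end that lies outside $I$. For every support occurring in $T$, consider the event that no piece of $T$ with this support holds. Its probability is $1-\sum\pi(a)$, summed over those pieces. Give this event the weight $\alpha$ of those pieces.

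A free junction lies in at most two supports with one track and at most $2rq$ supports with two tracks. The weights at the junction therefore sum to at most
$$\frac24+\frac{2rq}{4rq}=1,$$
and Theorem 1 gives (4).

Suppose the region is a disc. Let $s_j\le1$ be the sum of $\pi(a)$ over the pieces of $T$ with copy $j$. Each junction lies on the spokes of two copies. For a given list, Theorem 1 with weights $1/2$ bounds the failure probability by the product of $e^{-s_j/2}$ over the listed copies. By Maclaurin's inequality, the average of this product over all lists is at most
$$\Big(\frac1R\sum_{j=1}^Re^{-s_j/2}\Big)^r\le\Big(1-\frac1{4R}\sum_js_j\Big)^r\le\exp\Big(-\frac1{4D}\sum_js_j\Big).$$
This is (4), and (3) follows from Step 1.

*Step 3: amplification.* Independently at each node outside $I$, divide the $R=rD$ copies uniformly at random into $D$ numbered lists of size $r$. Let $\mathcal E_i$ be the event $\mathcal E$ for the lists numbered $i$. By (3) and averaging, we can fix the division so that $\sum_i\Pr[\mathcal E_i]\ge D/2$.

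The event $\mathcal E_i$ depends only on the states of its listed copies and the free junctions on their spokes and tracks. So each free variable is used by at most two of these events. Theorem 1 gives
$$\Pr[\text{no }y\text{ is realized}]\le\prod_{i=1}^D\big(1-\Pr[\mathcal E_i]\big)^{1/2}\le e^{-D/4}.$$
This holds for every $z$, which completes the proof. ■

## 5. A LOWER BOUND FOR PLANAR k-CARDINALITY CUT

**Proposition 5.** *Let $\ell$ be large. Let $C$ be a monotone real circuit on the edge weights of $G_\ell$ such that $C(w)<C(w')$ for all zero-one vectors $w,w'$ with $\mathrm{opt}(w)=0<\mathrm{opt}(w')$. Then $C$ has at least $2^{\ell-1}$ gates.*

**Proof.** We process the gates in topological order. We maintain a set $X$ of colourings from Section 3.2 and a set $Y$ of full certificates, starting with all of them. Every input and every processed gate $g$ will have the following property.

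> $(*)$ For each $y\in Y$ there is a set $I_g(y)$ of at most $\ell$ nodes such that $g(w_x)\ge g(w_y)$ for every $x\in X$ that fits $y|_{I_g(y)}$.

Deleting members of $X$ or $Y$ preserves this property.

Consider the input belonging to an edge $e$. If $w_y(e)=0$, take the empty set. Otherwise $e=e_{\lambda(u)\oplus\lambda(v)}(uv)$ for an edge $uv$ in the wiring of some node, and we take that node. A fitting colouring has $x(u)\oplus x(v)=\lambda(u)\oplus\lambda(v)$, so $w_x(e)=1$ by (2).

Now let $g$ be a gate with arguments $g_1,g_2$, and put $J(y)=I_{g_1}(y)\cup I_{g_2}(y)$. By monotonicity, every $x\in X$ that fits $y|_{J(y)}$ has $g(w_x)\ge g(w_y)$. We must reduce the number of nodes from $2\ell$ to $\ell$.

Call a certificate $\tau$ with $|\tau|\le\ell$ *active* if $Y$ has a $\tau$-spread subset. For each active $\tau$, choose such a subset $Y_\tau$ that maximizes
$$\theta(\tau)=\min_{y\in Y_\tau}g(w_y).$$
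Let $I$ be the node set of $\tau$. Delete from $X$ every colouring that fits $\tau$ but fits none of the $y|_{I\cup J(y)}$ with $y\in Y_\tau$. By Proposition 4 and Lemma 1, the total probability deleted is at most
$$\sum_{|\tau|\le\ell}\Pr[x\text{ fits }\tau]\,e^{-D/4}\le\Gamma e^{-D/4}.\tag{5}$$
Every remaining $x$ that fits an active $\tau$ has $g(w_x)\ge\theta(\tau)$.

Let $Z$ be the set of $y\in Y$ that have no active restriction $\tau$ with $\theta(\tau)\ge g(w_y)$. We claim that $\mu(Z)<2^{-\ell}$. Otherwise Lemma 2 gives a $\tau$ with $|\tau|\le\ell$ and a $\tau$-spread subset of $Z$. Then $\tau$ is active, and the member $y$ of this subset with least $g(w_y)$ satisfies $g(w_y)\le\theta(\tau)$. This contradicts $y\in Z$. After deleting $Z$ from $Y$, the gate $g$ has property $(*)$.

Suppose that $C$ has $s<2^{\ell-1}$ gates. At the end of the process $\mu(Y)\ge1/2$. Let $g$ be the output, and let $\mathcal T$ be the set of certificates $y|_{I_g(y)}$ with $y\in Y$. By (2) and Proposition 3 we always have $C(w_x)<C(w_y)$. So $(*)$ shows that every colouring that fits a member of $\mathcal T$ has been deleted.

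We have $\sum_{\tau\in\mathcal T}\mu(\tau)\ge1/2$. One class of Lemma 1 contributes at least $1/(2\Gamma)$ to this sum. By the same lemma, the deleted colourings have probability at least $1/(2\Gamma)$. Together with (5) and (1), this gives
$$s\ge\frac{e^{D/4}}{2\Gamma^2}\ge\frac{\ell^{9\ell}}{2\,\ell^{8\ell}}\ge2^{\ell-1},$$
a contradiction. ■

## 6. CONSEQUENCES

### 6.1. Existence, Approximation and Perfect Matching

**Proposition 6.** *For every sufficiently large $n$ there are a simple connected planar graph $G$ with $n$ vertices and an integer $k$ for which each of the following tasks requires monotone real circuits of size $2^{\Omega(n^{1/4}/\log^2n)}$:*

*(i) computing the existence function of $(G,k)$;*

*(ii) computing a value between $\mathrm{opt}(w)$ and $\rho\cdot\mathrm{opt}(w)$ for all $w\in\{1,W\}^E$, where $\rho\ge1$ is arbitrary and $W$ is any integer greater than $\rho k$;*

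*(iii) computing the largest cardinality of a cut in a given spanning subgraph of $G$.*

**Proof.** By Proposition 2 we can choose $\ell=\Omega(n^{1/4}/\log^2n)$ so that $G_\ell$ has at most $n$ vertices. Add pendant edges until there are $n$ vertices, and increase $k$ by their number. The $k$-cardinality cuts are now the old ones together with all pendant edges. Fixing the pendant weights at zero shows that Proposition 5 also holds for this graph $G$.

(i) If $C$ computes the existence function, then $w\mapsto-C(\mathbf 1-w)$ satisfies the hypothesis of Proposition 5. It has a monotone real circuit of the same size. To see this, replace every gate $\varphi(a,b)$ by $-\varphi(-a,-b)$ and feed in $w-\mathbf 1$.

(ii) Map the input weights 0 and 1 to 1 and $W$. An instance with optimum zero now has optimum $k$, so the output is at most $\rho k$. Any other instance has optimum at least $W>\rho k$. Proposition 5 applies again.

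(iii) No cut of $G$ has more than $k$ edges. Hence $(V,F)$ has a cut with at least $k$ edges exactly when $F$ contains a $k$-cardinality cut of $G$. A final threshold gate therefore turns a circuit for (iii) into one for (i). ■

For $\rho=k$, the guarantee of the dual greedy procedure, we can take $W=O(n^2)$. The algorithm of [4] solves these instances exactly in polynomial time. The proof of (ii) also applies to the min-max version considered in [4], whose optimum on these instances is 1 or $W$.

**Proposition 7.** *For infinitely many $n$ there is a cubic planar graph $H$ with $n$ vertices such that deciding whether a spanning subgraph of $H$ has a perfect matching requires monotone real circuits of size $2^{\Omega(n^{1/4}/\log^2n)}$.*

**Proof.** An edge set $U$ is the complement of a cut of $G_\ell$ exactly when each face of length $d$ contains a number of edges of $U$ congruent to $d$ modulo 2. The cut has cardinality $k$ exactly when $U$ has one edge in every basic triangle.

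Take the geometric dual of $G_\ell$ and keep the vertices of the basic triangles. Split every other vertex, of degree $d$, into a plane tree of $d-2$ vertices of degree three. Then replace each of these by a triangle, as in Fisher's construction [9]. The result $H$ is cubic and planar, with $O(\ell^4\log^8\ell)$ vertices.

A matching can be completed inside a triangle exactly when it uses an odd number of the three outgoing edges. So it can be completed inside a tree of $d-2$ triangles exactly when the number of outgoing edges used is congruent to $d$ modulo 2. The perfect matchings of $H$, restricted to the original dual edges, are therefore the complements of the $k$-cardinality cuts.

Given $F\subseteq E(G_\ell)$, keep the edge dual to $e$ if the other two edges of the basic triangle containing $e$ belong to $F$. Keep all edges inside the trees of triangles. This subgraph has a perfect matching exactly when $F$ contains a $k$-cardinality cut. The reduction uses one conjunction per edge of $G_\ell$, so the bound follows as in Proposition 6(i). ■

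### 6.2. Final Remarks

In our instances $k$ is the largest cardinality of a cut. The $k$-cardinality cuts therefore span a face of the cut polytope, and the Lagrangian bound of [4] equals the optimum. Thus the obstruction to monotone computation is present even where the linear programming methods of [4] are exact.

Smaller values of $k$ are handled by padding. For sufficiently large $k$ and any $n>k$, choose $\ell=\Omega(k^{1/4}/\log^2k)$ so that the maximum cut of $G_\ell$ has at most $k$ edges. Add pendant edges of weight 0 until it has $k$ edges. A connected union of $t$ triangles has at most $2t+1$ vertices, so the graph now has at most $k+1$ vertices. Adding pendant edges of weight 1 brings this number to $n$. This gives the bound $2^{\Omega(k^{1/4}/\log^2k)}$ for tasks (i) and (ii).

In the other direction, every planar graph has a tree decomposition of width $O(\sqrt n)$, by [15]. The standard recursion that records the colouring of a bag and the number of cut edges computes $\mathrm{opt}(w)$ with $2^{O(\sqrt n)}$ minima and sums. The worst-case monotone complexity thus lies between $2^{n^{1/4-o(1)}}$ and $2^{O(\sqrt n)}$. We have not determined the exact exponent.
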